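\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal W}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Kol}{\mathrm{Kol}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Exp}{\mathrm{Exp}}

\title{Heavy-traffic approximation of the $M^X/\text{semi-Markov}/1$ queue\\ under first-moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary queue length in a single-server queue with Poisson batch arrivals and semi-Markov service times of finitely many types. Batch sizes and service times need only have finite positive means. We construct an $M^X/G/1$ queue whose queue length is within $C(1-\rho)$ of the given one in the Kolmogorov distance, and in total variation under an aperiodicity condition. The order $1-\rho$ is optimal, and an exceptional first service adds an explicit error term. When the first service is not heavier-tailed than the regular input, we deduce matching upper and lower bounds for the error of the exponential approximation. We also give necessary and sufficient conditions for the scaled queue length to have a nonzero limit as the arrival rate increases to its critical value. The limit is exponential or Mittag-Leffler.
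\end{abstract}

\section{Introduction}

Service times are often correlated. A vehicle that waits at an unsignalized intersection, for instance, faces much the same traffic on the main road as the vehicle before it. Such systems are usually evaluated through a simpler substitute: a queue with independent service times or, at high load, an exponential distribution. It is then natural to ask when the substitution is valid and how large an error it causes.

We address these questions for the $M^X/SM/1$ queue. Customers arrive in Poisson batches and have one of finitely many types. The type of a customer determines the joint law of its service time and the type of its successor. As in Welch \cite{welch}, the customer who opens a busy period may follow a different law.

The exact analysis of semi-Markov service goes back to Neuts \cite{neuts} and \c{C}inlar \cite{cinlar}, among others; see \cite{ABBN} for batch arrivals. Exponential heavy-traffic limits under finite Markov modulation were obtained by Asmussen \cite{asmussen} and by Falin and Falin \cite{falin}; see also Kimura \cite{kimura}. Hurtado-Lange and Grosof \cite{HG} allow a countable modulating chain, with exponential services, and obtain a rate for the Laplace transform. Szczotka and Woyczy\'nski \cite{SzW} prove weak limit theorems for dependent heavy-tailed input. Much more is known for independent service times, where the waiting time is a geometric sum. The limit laws of such sums are classical \cite{GK}, and Boxma and Cohen \cite{BC} derive Mittag-Leffler limits for the $GI/G/1$ queue. Error bounds and higher-order approximations are given in \cite{BG,brown,CMM,PR}.

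Our starting point is the theorem of Abhishek, Boon and N\'u\~nez-Queija \cite{ABN} for the present model. Let $X$ be the stationary queue length at departures and $\rho$ the load. They show that $(1-\rho)X$ converges weakly to an exponential law if second moments are finite and a certain expression in determinants is positive. We assume only that batch sizes and service times have finite positive means, and strengthen this theorem in three ways.
\begin{itemize}
\item Theorem~\ref{thm:red} compares $X$ with the queue length of one explicit $M^X/G/1$ queue. Without exceptional first service the Kolmogorov distance is at most $C(1-\rho)$, whether or not a heavy-traffic limit exists. Under an aperiodicity condition the same holds in total variation, jointly with the type. The constant depends on the type chain and on first-moment and aperiodicity bounds only. An exceptional first service adds an explicit term.
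\item Theorem~\ref{thm:rate} determines the error of the best exponential approximation up to constant factors, provided that the first service is not heavier-tailed than the regular input. When all second moments are finite, the error in the limit of \cite{ABN} is $O(1-\rho)$ exactly when batches and regular services have finite third moments (Corollary~\ref{cor}).
\item Theorem~\ref{thm:lim} gives necessary and sufficient conditions for a nonzero scaling limit, for fixed distributions and an increasing arrival rate. Finite variance is not necessary for an exponential limit, and the positivity condition of \cite{ABN} always holds.
\end{itemize}
We know of no earlier error bound of order $1-\rho$ for dependent service times under first moments alone.

Several ingredients are borrowed. Replacing a dependent sequence by an independent one with the same asymptotic variance is the asymptotic method of Whitt \cite{whitt}. The Poisson equation of the modulating chain is used in \cite{falin,HG}. Our main estimate adapts the way in which Shea and Wainger \cite{SW} apply Hardy's inequality to Volterra equations with convex kernels; see also \cite{GLS}. Two-sided bounds by truncated moments are familiar from the central limit theorem \cite{hall}.

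Section~\ref{sec:model} introduces the model and the matched service time. Section~\ref{sec:stat} compares the two queues at a fixed load, and Section~\ref{sec:ht} derives the heavy-traffic results. The example in Section~\ref{sec:ex} shows that the order $1-\rho$ cannot be improved by any other choice of independent service times.

\section{Model description}\label{sec:model}

Batches arrive in a Poisson stream of rate $\lambda$. Their sizes are independent copies of $B\ge1$, with generating function $B(z)$. A customer of type $i\in\{1,\dots,N\}$ has service time $G_i^*$ if it opens a busy period, and $G_i$ otherwise. The next type is drawn jointly with this service time, independently of the past and of the arrivals. Let $\tilde G_{ij}(s)$ be the Laplace transform of $G_i$ on the event that the next type is $j$, and define $\tilde G^*_{ij}(s)$ likewise. Put
\[
P=\tilde G(0),\quad P^*=\tilde G^*(0),\quad A(z)=\tilde G\big(\lambda(1-B(z))\big),\quad A^*(z)=\tilde G^*\big(\lambda(1-B(z))\big).
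\]
The matrix $P$ is irreducible, with stationary row vector $\pi$. Let $(J^-,G,J^+)$ be the type, the regular service time and the next type of a customer with $J^-\sim\pi$. We write
\[
\mu=\E[G],\qquad \rho=\lambda\mu\E[B],\qquad \eps=1-\rho,
\]
and suppose that $\rho<1$. Throughout, $K\ge1$ is a number such that
\begin{equation}\tag{A1}\label{A1}
\E[B]\le K,\qquad \E[\lambda S]\le K\ \text{ and }\ \E[\lambda S\wedge1]\ge1/K\quad\text{for } S=G_i,G_i^*\text{ and all } i.
\end{equation}
For fixed distributions with finite positive means, a single $K$ serves all $\rho\in[1/2,1)$. For statements in total variation we also require
\begin{equation}\tag{A2}\label{A2}
|1-B(\omega)|\ge1/K\quad\text{for every eigenvalue $\omega\ne1$ of $P$ with $|\omega|=1$.}
\end{equation}
This holds for some $K$ exactly when the period of $P$ is coprime to the greatest common divisor of the support of $B$. It therefore covers aperiodic $P$, and also single arrivals.

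The letters $C$ and $c$ denote positive constants that depend only on $P$ and $K$, and $u\asymp v$ means $cv\le u\le Cv$. We write $d_{\Kol}$ and $d_{\TV}$ for the Kolmogorov and total variation distances. The unit of time is immaterial, so in all derivations before Section~\ref{sec:lim} we take $\lambda=1$.

\paragraph{The matched service time.}
Let $\one$ be the column of ones and $D=(I-P+\one\pi)^{-1}-\one\pi$. Then $(I-P)D=I-\one\pi$ and $\pi D=0$. Define
\[
\kappa=\pi\bar GD\bar G\one,\qquad \bar G_{ij}=\E[G1_{\{J^+=j\}}\mid J^-=i].
\]
For aperiodic $P$, this is the sum of the autocovariances of the regular service times over all positive lags. It involves first moments only. We construct $G^\circ=G+\xi$ such that
\begin{equation}\label{match}
G^\circ\ge0,\qquad |\xi|\le C,\qquad \E[\xi]=0,\qquad \E[\xi(2G+\xi)]=2\kappa .
\end{equation}
When $\Var G$ is finite, the last relation says that $\Var G^\circ=\Var G+2\kappa$.

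If $\kappa\ge0$, let $v=2\kappa/\E[(G\wedge\mu)^2]$ and $\xi=\zeta\,(G\wedge\mu)$, where $\zeta$ is an independent variable with mean zero and values in $\{-1,v\}$. Since $1/K\le\mu\le1$, we have $\E[G\wedge\mu]\ge K^{-2}$ and $v\le C$. As $\E[\zeta^2]=v$, \eqref{match} follows.

If $\kappa<0$, let $\xi_L=\E[G\wedge L]-G\wedge L$. Define $\bar G_L$ and $\kappa_L$ from $G\wedge L$ in place of $G$, and put $h_L=D\bar G_L\one$. The conditional mean of $h_L(J^+)-\xi_L$ given $J^-$ is $h_L(J^-)$. Hence
\[
\Var(G\wedge L)+2\kappa_L=\E\big[(h_L(J^+)-\xi_L-h_L(J^-))^2\big]\ge0 .
\]
Also $|\kappa-\kappa_L|\le C_1\E(G-L)^+$ with $C_1=C_1(P,K)$. At $L=\mu+C_1$ we therefore get
\[
\E[\xi_L(2G+\xi_L)]=-\Var(G\wedge L)-2(L-\E[G\wedge L])\,\E(G-L)^+\le2\kappa .
\]
The left side is continuous in $L$ and vanishes at $L=0$. We take $\xi=\xi_L$ for the smallest $L$ at which it equals $2\kappa$.

In both cases the law of $G^\circ$ is determined by the regular service mechanism alone. The inequality $G^\circ\wedge(1+C)\ge(G\wedge1)+\xi$ shows that $\E[G^\circ\wedge1]\ge c$. The \emph{matched queue} is the ordinary $M^X/G/1$ queue with the given arrival stream and independent service times distributed as $G^\circ$. Its load is $\rho$.

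\paragraph{Truncated moments.}
For $r=2,3$ and $x>0$, define
\begin{equation}\label{mr}
m_r(x)=\E[B(B\wedge x)^{r-1}]+\E[\lambda G(\lambda G\wedge x)^{r-1}].
\end{equation}
Fix $x\ge1$ and write $\psi(y)=y(y\wedge x)^{r-1}$. Let $A_S$ count the customers who arrive in an independent interval of length $S$, where $\E[S]\le C$ and $\E[S\wedge1]\ge c$. Then
\begin{equation}\label{mom}
\P(A_S\ge3)\ge c,\qquad \E\psi(A_S)\asymp\E\psi(B)+\E\psi(S).
\end{equation}
The first bound holds because $\P(A_S\ge3)\ge c\,\E(S\wedge1)^3$. For the upper bound, split $A_S=A'+A''$ into the contributions of batches of size at most $x$ and larger than $x$. Then $\psi(A_S)\le2^r((A')^r+x^{r-1}A'')$. The formulas for the first three compound Poisson moments, with the Cauchy--Schwarz inequality, give
\[
\E[(A')^r\mid S]\le C\big(S\,\E[B^r;B\le x]+S^r\big),\qquad \E[A''\mid S]=S\,\E[B;B>x].
\]
Use these when $S\le x$, and use $\E[\psi(A_S)\mid S]\le Kx^{r-1}S$ when $S>x$. For the lower bound, at least one batch arrives with probability at least $c$, so $\E\psi(A_S)\ge c\,\E\psi(B)\ge c$. Finally, $\P(A_S\ge S/2\mid S)\ge1/2$ for $S\ge8$ by Chebyshev's inequality, while $\psi(S)\le8^3$ for $S<8$. This proves \eqref{mom}.

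We write $A$, $A_i^*$ and $A^\circ$ for the numbers of arrivals during $G$, $G_i^*$ and $G^\circ$. By \eqref{match} and \eqref{mom},
\begin{equation}\label{mom2}
\E\psi(A)\asymp\E\psi(A^\circ)\asymp\E[\psi(A^\circ);A^\circ\ge3]\asymp m_r(x),\qquad x\ge1 .
\end{equation}

\section{Stationary queue length analysis}\label{sec:stat}

We first reduce the stationary equations to one scalar identity. We then estimate the corresponding quantities for the matched queue, and finally compare the two queues.

Let $\cW$ be the Banach algebra of series $v(z)=\sum_{k\in\mathbb Z}v_kz^k$ on the circle $z=e^{i\theta}$, with norm $\|v\|=\sum_k|v_k|<\infty$. Let $\cW_+$ be the subalgebra of power series. The norm of a vector or matrix is the sum of the norms of its entries. We also put $|v|_{\Kol}=\sup_k|\sum_{l\le k}v_l|\le\|v\|$. In identities between elements of $\cW$, the symbol $O(\delta)$ stands for a term of norm at most $C\delta$. For integers $k\ge0$, set
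\[
w=1-z,\qquad \tau_k=\frac{1-z^k}{w},\qquad R_k=\frac{k-\tau_k}{w}=\sum_{l\ge0}(k-1-l)^+z^l .
\]
With $b=\E[\tau_B]$ we have $1-B(z)=wb$ and $\|b\|=\E[B]$.

\subsection{Departure epochs}

Let $X_k$ be the number of customers left behind by the $k$th departure, and $J_{k+1}$ the next type. Put $\alpha_i=\E[B]\E[G_i]$ and $h=D\alpha$. The process $X_k+h(J_{k+1})$ has drift $-\eps$ when $X_k\ge1$, and its increments have bounded mean absolute value. So the chain $(X_k,J_{k+1})$ has a stationary law by Foster's criterion. Let $(X,J)$ have any stationary law, let $f(z)$ be the row vector with entries $\E[z^X1_{\{J=j\}}]$, and put $F=f\one$.

\paragraph{The probability of an empty system.}
The process $Z_k=(X_k+h(J_{k+1})-\max h)^+$ vanishes when $X_k=0$. By Jensen's inequality, its drift is at least $-\eps$ in every state. Take $k=\lceil\max h-\min h\rceil+1\le C$. From an empty system, \eqref{mom} shows that $X_k\ge k$, and hence $Z_k\ge1$, with probability at least $c$. In stationarity $Z_k-Z_0$ is integrable. Its mean is zero, by dominated convergence applied to $(Z_k\wedge L)-(Z_0\wedge L)$. Thus $0\ge c\,\P(X=0)-k\eps$, that is,
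\begin{equation}\label{empty}
\P(X=0)\le C\eps .
\end{equation}

\paragraph{The scalar identity.}
A one-step argument, as in \cite{ABN}, gives
\begin{equation}\label{bal}
f(z)\big(zI-A(z)\big)=f(0)\big(B(z)A^*(z)-A(z)\big).
\end{equation}
Write $A(z)=P-wT$ and $B(z)A^*(z)=P^*-wT^*$. The coefficients of $T$ and $T^*$ are tail probabilities; for instance $T_{ij}=\E[\tau_A1_{\{J^+=j\}}\mid J^-=i]$. Hence both matrices are $O(1)$. Put $t=T\one$, $t^*=T^*\one$ and $g=f-F\pi$. Note that $zI-A(z)=I-P-w(I-T)$. Multiplying \eqref{bal} on the right by $\one$ and by $D$ yields
\begin{align}
F(1-\pi t)-gt&=f(0)(t^*-t),\label{e1}\\
g&=-wF\pi TD+wg(I-T)D+f(0)\big(P^*-P-w(T^*-T)\big)D.\label{e2}
\end{align}
Substituting \eqref{e2} into \eqref{e1}, we obtain
\begin{equation}\label{scalar}
F\,(1-\pi t+wQ)=\eps Y+wU,
\end{equation}
where
\[
Q=\pi TDt,\qquad \eps Y=f(0)\big(t^*-t+(P^*-P)Dt\big),\qquad U=\big(g(I-T)-f(0)(T^*-T)\big)Dt .
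\]
Evaluating \eqref{scalar} at $z=1$ gives $Y(1)=1$. Since $\|\eps Y\|\le C\,\P(X=0)$, this and \eqref{empty} show that
\begin{equation}\label{Y}
Y(1)=1,\qquad \|Y\|\le C,\qquad \P(X=0)\asymp\eps .
\end{equation}

\subsection{The matched queue}\label{sec:matched}

Let $t^\circ=\E[\tau_{A^\circ}]$ and $R^\circ=\E[R_{A^\circ}]$, and define
\[
H=1-t^\circ=\eps+wR^\circ,\qquad V=H/w,\qquad W=\eps/H .
\]
The series $t^\circ$ has nonnegative coefficients with sum $\rho$. So $1/H\in\cW_+$ has nonnegative coefficients, and $W$ is a probability generating function. By the Pollaczek--Khinchine formula, the stationary queue length $X^\circ$ at departures from the matched queue has generating function
\begin{equation}\label{PK}
F^\circ=W\,(1-wt^\circ)\,b/\E[B].
\end{equation}

Put $M_r(x)=m_r(x)+\eps x^{r-1}$. Call $R$ \emph{admissible} if $R=\E[\zeta R_Z]$, where $|\zeta|\le1$ and $Z$ is $A$, $B$ or the constant $2$. Note that $R_2=1$, and that $wR\in\cW_+$ for admissible $R$. In this subsection we prove that, for all $v\in\cW$, all $a\ge1$ and all admissible $R$,
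\begin{gather}
\|v/V\|\le C\,\frac{\|v\|+a\|wv\|}{M_2(a)},\label{k1}\\
\|R/V^2\|\le C,\qquad wR/V\text{ is $C$-Lipschitz in $\theta$ and vanishes at }\theta=0.\label{k2}
\end{gather}
The case $v=1$, $a=1$ of \eqref{k1} reads
\begin{equation}\label{k3}
\|1/V\|\le C,\qquad \|wW\|\le C\eps .
\end{equation}

We use two facts about absolutely continuous functions $v$ on the circle; a prime denotes $d/d\theta$. Parseval's identity and the Cauchy--Schwarz inequality give, for $a\ge1$,
\begin{equation}\label{bern}
\sum_{|k|>a}|v_k|\le Ca^{-1/2}\Big(\int|v'|^2d\theta\Big)^{1/2},\qquad \|v\|\le\sup|v|+C\Big(\int|v'|^2d\theta\Big)^{1/2}.
\end{equation}
Hardy's inequality \cite[Chapter~3]{duren} states that $\sum_{k\ge0}|u_k|/(k+1)\le\frac12\int|u|\,d\theta$ for integrable $u$ whose negative Fourier coefficients vanish. Applied to $u=v'/z$, it gives
\begin{equation}\label{hardy}
\|v\|\le\sup|v|+\tfrac12\int|v'|\,d\theta\qquad\text{if } v\in\cW_+ .
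\end{equation}
The functions to which we apply these facts in this subsection lie in $\cW_+$ and are continuously differentiable for $\theta\ne0$. They are therefore absolutely continuous as soon as their derivative is integrable.

\paragraph{Bounds on the circle.}
For $0<|\theta|\le\pi$ put $x=\pi/|\theta|\ge1$, so that $2/x\le|w|\le\pi/x$ and $|d\theta|=\pi x^{-2}dx$. The polynomial form of $R_k$ gives $|R_k|\le k^2$ and $|R_k'|\le k^3$. The quotient form gives $|R_k|\le kx$, $|\tau_k'|\le kx$ and $|R_k'|\le kx^2$. Thus, by \eqref{mom2},
\begin{equation}\label{upper}
|R|+|V|\le CM_2(x),\qquad |R'|+|V'|\le CM_3(x)
\end{equation}
for admissible $R$. For a lower bound we may assume $\theta>0$. With $l=k-1\ge1$,
\[
R_k=\frac l2+\frac{\sin^2(l\theta/2)}{2\sin^2(\theta/2)}+i\,\frac{l\sin\theta-\sin l\theta}{4\sin^2(\theta/2)},\qquad \frac1w=\frac12+\frac i2\cot\frac\theta2 .
\]
All these numbers lie in the closed first quadrant. Hence $\sqrt2\,|V|\ge\eps/|w|+\E|R_{A^\circ}|$. If $l\theta\le3\pi/2$, the real part gives $|R_k|\ge ck^2$. Otherwise $|\tau_k|\le x\le2k/3$, so $|R_k|\ge ckx$. By \eqref{mom2},
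\begin{equation}\label{lower}
|V|\ge cM_2(x).
\end{equation}

The function $M_2$ is increasing and concave, with $M_2(0+)=0$ and $M_2(1)\ge1$. So $x/M_2(x)$ is nondecreasing. Moreover $M_3(x)\le xM_2(x)$ and $M_3(x)=2\int_0^xy\,dM_2(y)$. Fubini's theorem now gives, for $a\ge1$,
\begin{equation}\label{int}
\int_a^\infty\frac{M_3(x)}{M_2(x)^2}\,\frac{dx}{x^2}\le2\int_0^\infty\frac{dM_2(y)}{M_2(a\vee y)^2}\le\frac4{M_2(a)} .
\end{equation}
This bound holds whatever the tails are, which is why first moments suffice.

\paragraph{Proof of \eqref{k2}.}
By \eqref{upper} and \eqref{lower}, $|R/V^2|\le C$ and $|(R/V^2)'|\le CM_3(x)/M_2(x)^2$. The first claim follows from \eqref{hardy} and \eqref{int}. Similarly $|wR/V|\le C|w|$ and $|(wR/V)'|\le C+C|w|M_3(x)/M_2(x)\le C$.

\paragraph{Proof of \eqref{k1}.}
Let $\Phi_a=1/(1+aw)$, the generating function of the geometric law on $\{0,1,\dots\}$ with mean $a$. Since $v=(v+awv)\Phi_a$, it suffices to prove $\|\Phi_a/V\|\le C/M_2(a)$. Decompose
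\[
\frac{\Phi_a}V=u+\frac{\tilde u}a,\qquad u=\frac{\Phi_a^2}V,\qquad \tilde u=\frac{(1-\Phi_a)^2}H .
\]
On the circle, $|\Phi_a|\le1\wedge(x/a)$, $|1-\Phi_a|\le1\wedge(\pi a/x)$ and $|\Phi_a'|=a|\Phi_a|^2$. Using the monotonicity of $M_2(x)$ and of $x/M_2(x)$, we find $|u|\le C/M_2(a)$ and
\[
|u'|\le\frac{Cx^2}{aM_2(a)}\quad(x\le a),\qquad |u'|\le\frac{Ca}{M_2(a)}+\frac{CM_3(x)}{M_2(x)^2}\quad(x>a).
\]
Hence $\|u\|\le C/M_2(a)$ by \eqref{hardy} and \eqref{int}.

Next, $|H|\ge cM_2(x)/x$ and $|H'|\le CM_2(x)$. Therefore
\[
|\tilde u'|\le C\,\frac{(x\wedge a)^2}{M_2(x)}\le C\,(x\wedge a)\,\frac a{M_2(a)} .
\]
Since $\int_1^\infty(x\wedge a)^2x^{-2}dx\le2a$, \eqref{bern} gives $\sum_{k>a}|\tilde u_k|\le Ca/M_2(a)$. For the remaining coefficients take $z_0=1-1/(2a)$, so that $z_0^k\ge1/2$ for $k\le a$. Then $R_k(z_0)\ge ck(k\wedge a)$ for $k\ge2$, and hence $H(z_0)\ge cM_2(a)/a$. The coefficients of $1/H$ are nonnegative, and $(1-\Phi_a)^2$ is a power series of norm at most $4$. So $\sum_{k\le a}|\tilde u_k|\le8/H(z_0)\le Ca/M_2(a)$. This proves \eqref{k1}.

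\subsection{Comparison of the two queues}

\paragraph{First step: the effect of matching.}
For $y\ge0$, $e^{-wby}$ is a probability generating function, and $\E[z^A\mid G,\xi]=e^{-wbG}$. Expand $e^{-wb\xi}$ to second order in $\cW$, using $|\xi|\le C$. As $\E[\xi]=0$ and $z^A=1-w\tau_A$, we get
\[
\E[z^{A^\circ}]-\E[z^A]=\E\big[z^A(e^{-wb\xi}-1)\big]=w^2Q^\circ,\qquad Q^\circ=b\,\E[\xi\tau_A]+\tfrac12b^2\,\E[\xi^2]+wO(1).
\]
Thus $H=1-\pi t+wQ^\circ$. By \eqref{match}, $Q^\circ(1)=\E[B]^2\kappa=Q(1)$.

Consider the functions $v=O(1)$ for which $v-v(1)=w\sum_lv^{(l)}R^{(l)}$, with at most $C$ terms, $v^{(l)}=O(1)$ and $R^{(l)}$ admissible. Since $\tau_k=k-wR_k$, they include $b$, $\E[\xi\tau_A]$ and the entries of $T$. They also include every term $wO(1)$. Sums and products of two such functions are of the same kind, because $uv-u(1)v(1)=(u-u(1))v+u(1)(v-v(1))$. This applies to $Q$ and $Q^\circ$, which agree at $z=1$. Hence
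\[
Q^\circ-Q=w\Theta,\qquad \Theta=\sum_lv^{(l)}R^{(l)},
\]
with a sum of the above form. Equation \eqref{scalar} becomes
\begin{equation}\label{main}
FH=\eps Y+wU+FH\,\frac{w\Theta}V,\qquad\text{or equivalently}\qquad F-YW=\frac UV+FH\,\frac\Theta{V^2}.
\end{equation}

\paragraph{Second step: a neighbourhood of $z=1$.}
For $\eta\in(0,1)$, let $\chi_\eta(\theta)$ equal $1$ for $|\theta|\le\eta$ and $0$ for $|\theta|\ge2\eta$, and be linear in between. If $v$ is $C$-Lipschitz and vanishes at $\theta=0$, then $\chi_\eta v$ is $C$-Lipschitz and is supported on an interval of length $4\eta$. So \eqref{bern} and \eqref{k2} give
\[
\|\chi_\eta w\|+\|\chi_\eta w\Theta/V\|\le C\sqrt\eta .
\]
Let $\varphi\in\cW$ vanish for $|\theta|>\eta$ and satisfy $\|\varphi\|\le1$. Then $\varphi=\varphi\chi_\eta$. Also $\|\varphi wF\|\le C\|\varphi FH\|$ by \eqref{k3}, and $\|\varphi U\|\le C(\|\varphi g\|+\eps)$ by \eqref{empty}. From \eqref{e2} and the first identity in \eqref{main},
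\begin{align*}
\|\varphi g\|&\le C\eps+C\|\varphi FH\|+C\sqrt\eta\,\|\varphi g\|,\\
\|\varphi FH\|&\le C\eps+C\sqrt\eta\,\big(\|\varphi g\|+\|\varphi FH\|\big).
\end{align*}
Both norms are finite, and $C$ does not depend on $\eta$. For a sufficiently small $\eta=\eta(P,K)$, fixed from now on, both are therefore at most $C\eps$. The second identity in \eqref{main}, with \eqref{k2} and \eqref{k3}, now gives
\begin{equation}\label{near}
\|\varphi\,(f-YW\pi)\|\le C\eps\|\varphi\|\qquad\text{for all $\varphi\in\cW$ that vanish for $|\theta|>\eta$.}
\end{equation}

\paragraph{Third step: the rest of the circle.}
Put $\varphi_0=\chi_{\eta/2}$ and $v=(1-\varphi_0)/w$. Both are $O(1)$ by \eqref{bern}. The coefficients of $W$ are at most $\|wW\|\le C\eps$, so those of $YW$ are at most $C\eps$ in absolute value. The function $\varphi_1=(1-|\theta|/\eta)^+$ has nonnegative Fourier coefficients with sum $1$, and its constant term is $\eta/(2\pi)$. By \eqref{near}, the coefficients of $\varphi_1F$ are at most $C\eps$. Hence
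\begin{equation}\label{atoms}
\sup_k\P(X=k)\le C\eps .
\end{equation}
Now write $F-YW=\varphi_0(F-YW)+wv(F-YW)$. The partial sums of the coefficients of the last term are the coefficients of $v(F-YW)$, which are at most $C\eps$ in absolute value. Therefore
\begin{equation}\label{kol}
|F-YW|_{\Kol}\le C\eps .
\end{equation}

Suppose next that \eqref{A2} holds. We claim that $zI-A(z)$ has an inverse bounded by $C$ for $|\theta|\ge\eta/2$. If $|1-B(z)|\le1/(2K)$, then $z$ is at distance at least $c$ from every eigenvalue of $P$, since $B(z)$ is $K$-Lipschitz. Thus $(zI-P)^{-1}$ is bounded by $C$. The absolute row sums of $A(z)-P$ are at most $K|1-B(z)|$. So the claim holds when $|1-B(z)|\le c_1$, for a small $c_1=c_1(P,K)$. Otherwise $\operatorname{Re}(1-B(z))\ge c_1^2/2$, because $|B(z)|\le1$. Then \eqref{A1} bounds the absolute row sums of $A(z)$ by $1-c$, and the claim follows again.

As $A(z)$ is $C$-Lipschitz, so is $(1-\varphi_0)(zI-A(z))^{-1}$. This matrix is thus $O(1)$ by \eqref{bern}. Equations \eqref{bal} and \eqref{empty} give $\|(1-\varphi_0)f\|\le C\eps$. Also $(1-\varphi_0)YW=vY\,wW=O(\eps)$. Together with \eqref{near}, we obtain
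\begin{equation}\label{tv}
\|f-YW\pi\|\le C\eps\qquad\text{under \eqref{A2}.}
\end{equation}

\paragraph{Fourth step: the first service.}
Define
\begin{equation}\label{Gamma}
\begin{split}
q_i(y)&=\P(\lambda G_i^*>y)-\P(\lambda G_i>y)+\sum_j[(P^*-P)D]_{ij}\,\P(\lambda G_j>y),\\
\Gamma&=\sum_i\int_0^\infty\min(1,\eps y)\,|q_i(y)|\,dy .
\end{split}
\end{equation}
Integration by parts gives
\[
t_i=b\int_0^\infty e^{-wby}\P(G_i>y)\,dy,\qquad t_i^*=b+b(1-wb)\int_0^\infty e^{-wby}\P(G_i^*>y)\,dy .
\]
Insert these in the definition of $Y$ and use \eqref{Y}. The result is
\[
Y=\frac b{\E[B]}-b\sum_i\frac{f_i(0)}\eps\int_0^\infty(1-e^{-wby})\,q_i(y)\,dy+wO(1).
\]
By \eqref{k3}, $\|(1-e^{-wby})W\|\le\min(2,y\|wbW\|)\le C\min(1,\eps y)$. With \eqref{PK} this yields $\|YW-F^\circ\|\le C(\eps+\Gamma)$. Combining this with \eqref{kol} and \eqref{tv}, we have proved our first result.

\begin{theorem}\label{thm:red}
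Assume \eqref{A1} and $\rho<1$. Let $X^\circ$ be the stationary queue length at departures from the matched $M^X/G/1$ queue, and let $\Gamma$ be given by \eqref{Gamma}. There is a constant $C$, depending only on $P$ and $K$, such that
\[
d_{\Kol}(X,X^\circ)\le C(1-\rho+\Gamma).
\]
If \eqref{A2} also holds, and $J^\circ\sim\pi$ is independent of $X^\circ$, then
\[
d_{\TV}\big((X,J),(X^\circ,J^\circ)\big)\le C(1-\rho+\Gamma).
\]
Without exceptional first service, $\Gamma=0$.
\end{theorem}

\begin{remark}\label{rem:gamma}
Fix the distributions and let $\lambda$ increase so that $\rho\uparrow1$. Then $\Gamma\to0$ by dominated convergence. If all $G_i$ and $G_i^*$ have finite variance, then $\Gamma=O(1-\rho)$, whatever the tail of $B$.
\end{remark}

\begin{remark}
If $\kappa=0$, then $G^\circ=G$. It is observed in \cite{ABN} that the dependence can disappear from the exponential limit. Theorem~\ref{thm:red} bounds the cost of ignoring it at every load, also for infinite variances.
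\end{remark}

\subsection{Arrival and arbitrary epochs}\label{sec:arb}

The queue length seen by an arriving customer has generating function $F$. At a batch arrival or an arbitrary time, it has generating function $\E[B]F/b$; see \cite[Section~3.3]{ABN}. If the support of $B$ has greatest common divisor $1$, then $b$ has no zero in the closed unit disc, so $1/b\in\cW_+$ by Wiener's lemma. In that case the total variation bound for the queue length in Theorem~\ref{thm:red} holds at all these epochs, with an extra factor $\E[B]\,\|1/b\|$.

\section{Heavy-traffic analysis}\label{sec:ht}

We first determine the accuracy of the exponential approximation, uniformly over the distributions. We then fix the distributions and identify the possible limits.

\subsection{The error of the exponential approximation}

In this subsection we assume that the first service is not heavier-tailed than the regular input, in the sense that
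\begin{equation}\tag{A3}\label{A3}
\E[\lambda G_i^*(\lambda G_i^*\wedge x)]\le Km_2(x)\qquad\text{for all $x\ge1$ and all $i$.}
\end{equation}
For a suitable $K$, this holds if each $G_i^*$ has finite variance or a tail bounded by a multiple of that of $G$.

The function $x\mapsto x^{-1}\E[A^\circ((A^\circ-1)\wedge x)]$ is continuous. It is constant at first and then decreases strictly to zero, and it is at least $c$ at $x=4$. So for $\eps\le\eps_0(P,K)$ there is a unique real $n\ge4$ with
\begin{equation}\label{n}
2\eps n=\E\big[A^\circ\big((A^\circ-1)\wedge n\big)\big].
\end{equation}
This will be the mean of the approximating law. Define
\begin{equation}\label{Lambda}
\Lambda=\frac{m_3(n)}{n\,m_2(n)} .
\end{equation}
By \eqref{mom2} and the Cauchy--Schwarz inequality $m_2^2\le Cm_3$,
\begin{equation}\label{basic}
\eps n\asymp m_2(n)\ge1,\qquad c\eps\le\Lambda\le1 .
\end{equation}
The coefficients of $Y$ satisfy $|Y_k|\le C\,\P(A>k)+C\sum_i\P(B+A_i^*>k)$. Hence \eqref{mom} and \eqref{A3} give
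\begin{equation}\label{Ysmall}
\sum_k|Y_k|\min(1,k/n)\le Cm_2(n)/n\le C\eps .
\end{equation}

\paragraph{Upper bound.}
Split $R^\circ=R_-+R_+$ according to whether $A^\circ\le n+1$ or not, and put $\delta=\E[A^\circ;A^\circ>n+1]\le Cm_3(n)/n^2$. Then $\eps n=R_-(1)+n\delta/2$. With $v=(R_-(1)-R_-)/w$,
\[
W-\Phi_n=(\eps n-R^\circ)\frac{w\Phi_n}H=\Big(\frac{n\delta}2-R_+\Big)\frac{w\Phi_n}H+w\Phi_n\,\frac vV .
\]
We have $\|w\Phi_n\|\le2/n$, $\|wR_+\|\le2\delta$ and $\|1/H\|=1/\eps$. So the first term has norm at most $3\delta/\eps\le C\Lambda$.

For the second term, $\|v\|\le\E[(A^\circ)^3;A^\circ\le n+1]\le Cm_3(n)$ and $\|wv\|\le Cm_2(n)$. Apply \eqref{k1} with $a=1+2m_3(n)/m_2(n)\le Cn\Lambda$. The inequality $(y\wedge n)-(y\wedge a)\le(y\wedge n)^2/a$ shows that $m_2(a)\ge m_2(n)/2$. Hence $\|v/V\|\le Cn\Lambda$, and $\|W-\Phi_n\|\le C\Lambda$.

Finally, $\|(1-z^k)\Phi_n\|\le2\min(1,k/n)$, so \eqref{Ysmall} gives $\|(Y-1)\Phi_n\|\le C\eps$. Altogether,
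\begin{equation}\label{up}
\|YW-\Phi_n\|\le C\Lambda .
\end{equation}
Write $\Exp(x)$ for the exponential law with mean $x$. Its Kolmogorov distance from the geometric law with the same mean is at most $C/x$. For $x=n$, this is at most $C\Lambda$ by \eqref{basic}.

\paragraph{Lower bound.}
Let $Z$ be exponential with any mean, and put $d=d_{\Kol}(X,Z)$. Then $d\ge\P(X=0)\ge c\eps$. The variable $\lfloor Z\rfloor$ is geometric, with mean $\nu$ say, and $d_{\Kol}(X,\lfloor Z\rfloor)\le d$. For $u\in\cW_+$ and $z\in[0,1)$, summation by parts gives $|u(z)|\le|u|_{\Kol}$. So at $z_j=1-j/n$, $j=1,2$, \eqref{kol} and \eqref{Ysmall} imply
\[
|W(z_j)-\Phi_\nu(z_j)|\le d+C\eps\le Cd .
\]
Since $R^\circ(z_j)\le Cm_2(n)\le C\eps n$, we have $W(z_j)\ge c$. If $d$ is below a small constant, we may pass to reciprocals and obtain $|R^\circ(z_j)-\eps\nu|\le C\eps nd$. Thus
\[
R^\circ(z_1)-R^\circ(z_2)\le Cm_2(n)\,d .
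\]
On the other hand, $z_1^l-z_2^l\ge l/(16n)$ for $l\le n$. Hence $R_k(z_1)-R_k(z_2)\ge ck(k\wedge n)^2/n$ for $k\ge3$, and \eqref{mom2} gives $R^\circ(z_1)-R^\circ(z_2)\ge cm_3(n)/n$. Therefore $d\ge c\Lambda$. If $d$ is not below the small constant, this holds as well, because $\Lambda\le1$.

Together with \eqref{kol}, \eqref{tv} and \eqref{up}, this proves the following theorem.

\begin{theorem}\label{thm:rate}
Assume \eqref{A1}, \eqref{A3} and $0<1-\rho\le\eps_0(P,K)$. Define $n$ and $\Lambda$ by \eqref{n} and \eqref{Lambda}. Then
\[
c\Lambda\le\inf_{x>0}d_{\Kol}\big(X,\Exp(x)\big)\le d_{\Kol}\big(X,\Exp(n)\big)\le C\Lambda,
\]
where $c$ and $C$ depend only on $P$ and $K$. If \eqref{A2} also holds, the law of $(X,J)$ is within $C\Lambda$ in total variation of the product of the geometric law with mean $n$ and $\pi$.
\end{theorem}

\begin{remark}
Consider any sequence of models with $\rho\to1$ that satisfy \eqref{A1} and \eqref{A3} with the same $P$ and $K$. The batch and service distributions may change along the sequence. By Theorem~\ref{thm:rate}, some rescaling of $X$ converges to an exponential law if and only if $\Lambda\to0$.
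\end{remark}

\subsection{The limit laws}\label{sec:lim}

Now fix the batch and service distributions, with finite positive means, and let $\lambda\uparrow\lambda_c=1/(\mu\E[B])$. From here on, constants may depend on these distributions. We look for scalings $\Delta=\Delta(\lambda)>0$ under which $\Delta X$ converges in law. By \eqref{atoms}, this forces $\Delta\to0$.

Let $\tilde G^e(s)=(1-\E e^{-sG^\circ})/(\mu s)$ and $B^e=b/\E[B]$. Then $t^\circ(z)=\rho B^e(z)\tilde G^e(\lambda(1-B(z)))$. Define
\[
\Psi(s)=1-B^e(e^{-s})\,\tilde G^e\big(\lambda_c(1-B(e^{-s}))\big).
\]
This function is continuous and strictly increasing, with $\Psi(0)=0$. Since $\lambda=\rho\lambda_c$ and $1-\tilde G^e$ is concave and increasing,
\begin{equation}\label{sand}
\rho^2\Psi(s)\le\rho-t^\circ(e^{-s})\le\rho\Psi(s).
\end{equation}
Theorem~\ref{thm:red}, Remark~\ref{rem:gamma} and \eqref{PK} therefore give, whenever $\Delta\to0$,
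\begin{equation}\label{LT}
\E[e^{-s\Delta X}]=\frac1{1+\Psi(s\Delta)/\eps}+o(1),\qquad s>0 .
\end{equation}

\paragraph{Existence of a limit.}
Suppose that $\Delta X$ converges to a law that is not concentrated at zero. By \eqref{LT}, $\Psi(s\Delta)/\eps$ has a finite positive limit for every $s>0$. We use the following lemma \cite[Section~VIII.8, Lemma~3]{feller}: if $u$ is monotone, $a_k\to\infty$, and $ku(a_kx)$ has a finite positive limit for all $x>0$, then $u$ is regularly varying and the limit is a multiple of a power of $x$. Take $u(x)=\Psi(1/x)$ and $\eps=1/k$. It follows that $\Psi$ is regularly varying at zero with some index $p$, and that the limiting transform is $1/(1+\gamma s^p)$ for some $\gamma>0$. A Laplace transform of a probability law is continuous at zero and convex, so $0<p\le1$.

Conversely, let $\Psi$ be regularly varying with index $p\in(0,1]$, and choose $\Delta$ by $\Psi(\Delta)=\eps$. Then \eqref{LT} tends to $1/(1+s^p)$.

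\paragraph{The condition in terms of $B$ and $G$.}
Let $\Xi$ be the finite measure on $(0,\infty)$ with
\begin{equation}\label{Xi}
\Xi(x,\infty)=\frac{\P(B>x)}{\E[B]}+\P(G>\mu x),
\end{equation}
and put $\phi(s)=\int(e^{-sy}-1+sy)\,\Xi(dy)$. As $s\downarrow0$, we have $\lambda_c(1-B(e^{-s}))\sim s/\mu$. By concavity,
\[
\Psi(s)\sim\big(1-B^e(e^{-s})\big)+\big(1-\tilde G^e(s/\mu)\big)=(1+o(1))\frac{\phi(s)}s+O(s).
\]
Here we replaced $G^\circ$ by $G$. This costs $O(s)$, because $\xi$ is bounded and the $y$-derivative of $e^{-sy}-1+sy$ lies between $0$ and $s^2y$.

If $\E[B^2]+\E[G^2]=\infty$, then $\phi(s)/s^2\to\infty$, and so $\Psi(s)\sim\phi(s)/s$. Otherwise $\phi(s)/s^2$ has a finite positive limit. In that case, since $\Psi(s)=(1-e^{-s})R^\circ(e^{-s})$ at $\lambda=\lambda_c$,
\begin{equation}\label{sigma}
\Psi(s)\sim\frac{\sigma^2s}2,\qquad \sigma^2=\E[A^\circ(A^\circ-1)]\Big|_{\lambda=\lambda_c}=\frac{\E[B^2]}{\E[B]}+\frac{\Var G+2\kappa}{\mu^2}.
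\end{equation}
Note that $\sigma^2\ge1$, because $\Var G+2\kappa=\Var G^\circ\ge0$.

In both cases, $\Psi$ is regularly varying at zero with index $p$ exactly when $\phi$ is, with index $1+p$. By the Bingham--Doney theorem \cite[Theorem~8.1.6]{BGT}, the latter is equivalent to
\begin{equation}\label{RV}
\begin{cases}
\Xi(x,\infty)\text{ is regularly varying at infinity with index }-1-p,&\text{if }0<p<1,\\[2pt]
\int_0^xy^2\,\Xi(dy)\text{ is slowly varying at infinity},&\text{if }p=1.
\end{cases}
\end{equation}

\paragraph{Convergence in total variation.}
Assume \eqref{RV}, let $\Psi(\Delta)=\eps$, and let $\Upsilon$ be an independent uniform variable on $(0,1)$. Fix $\delta>0$ and put $a=\delta/\Delta$. By \eqref{sand}, $\rho^2\Psi(1/a)\le a^{-1}R^\circ(e^{-1/a})\le Cm_2(a)/a$. Applying \eqref{k1} to $v=\tau_k$, we obtain
\[
\max_{k\le2a}\|(1-z^k)W\|\le\frac{C\eps a}{m_2(a)}\le\frac{C\,\Psi(\Delta)}{\Psi(\Delta/\delta)}\longrightarrow C\delta^p .
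\]
So a shift by at most $\delta$ changes the law of $\Delta(X^\circ+\Upsilon)$ by at most $C\delta^p+o(1)$ in total variation. The same is then true of convolution with the uniform law on $(0,\delta)$. After this convolution the densities converge pointwise, by weak convergence, and hence in $L^1$ by Scheff\'e's lemma. The limit law has a density, so letting $\delta\downarrow0$ shows that $\Delta(X^\circ+\Upsilon)$ converges in total variation. Under \eqref{A2}, Theorem~\ref{thm:red} transfers this to $X$. We have proved the following.

\begin{theorem}\label{thm:lim}
Let $B$ and all $G_i$, $G_i^*$ have finite positive means, keep the batch and service distributions fixed, and let $\lambda\uparrow\lambda_c$.
\begin{enumerate}
\item[(i)] There is a scaling $\Delta>0$ such that $\Delta X$ converges in law to a limit not concentrated at zero if and only if the measure $\Xi$ in \eqref{Xi} satisfies \eqref{RV} for some $p\in(0,1]$.
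\item[(ii)] In that case the limit is unique up to scale. With $\Psi(\Delta)=1-\rho$, it is the Mittag-Leffler law with transform $1/(1+s^p)$. It is exponential exactly when $p=1$.
\item[(iii)] If \eqref{A2} holds as well, $(\Delta(X+\Upsilon),J)$ converges in total variation to the product of this law and $\pi$.
\end{enumerate}
In particular, if $\E[B^2]$ and $\E[G^2]$ are finite, then $(1-\rho)X$ converges in law to $\Exp(\sigma^2/2)$, with $\sigma^2\ge1$ given by \eqref{sigma}.
\end{theorem}

\begin{remark}
The criterion \eqref{RV} involves neither the dependence nor the first service, which may have a much heavier tail than $G$. By Section~\ref{sec:arb}, $X$ is distributed as the queue length at an arbitrary time plus an independent variable with a fixed law. So (i) and (ii) also hold at arbitrary times.
\end{remark}

\begin{remark}
In the notation of \cite{ABN}, evaluated at $\rho=1$, the limiting mean is $(\hat\alpha-1)/2-d_1^{-1}\sum_{k\ge2}\pi_k(1-\gamma_k)q_k$. There $\hat\alpha=\E[A^2]$ and $\pi_k\gamma_k=(\pi T(1))_k$, while $d_1$ and $q_k$ are cofactors. Cramer's rule for $(I-P)h=\alpha-\one$ gives $q_k/d_1=h_k-h_1$. The mean therefore equals $\frac12\Var A+Q(1)=\sigma^2/2\ge1/2$. Thus the positivity assumed in \cite{ABN} is automatic.
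\end{remark}

\subsection{Special case: finite variances}

Keep the distributions fixed, and suppose that $B$, $G$ and all $G_i^*$ have finite second moments. Then \eqref{A3} holds, $n\asymp1/\eps$ and $\Lambda\asymp m_3(n)/n$. We compare $X$ with $\Exp(n_0)$, where $n_0=\sigma^2/(2\eps)$. Since $\E[A^\circ(A^\circ-1)]$ is a polynomial in $\lambda$, \eqref{n} gives
\[
\sigma^2(1-n/n_0)=\E[A^\circ(A^\circ-1-n)^+]+O(\eps).
\]
As $n\asymp n_0$, the Kolmogorov distance between $\Exp(n)$ and $\Exp(n_0)$ is of order $|1-n/n_0|$. Both bounds of Theorem~\ref{thm:rate}, the triangle inequality and $\eps\le C\Lambda$ then give
\[
d_{\Kol}\big(X,\Exp(n_0)\big)\asymp\Lambda+|1-n/n_0|\asymp\E\big[(A^\circ)^2\min(1,A^\circ/n)\big].
\]
Finally, $y^2\min(1,y/n)\asymp\int_n^\infty y(y\wedge x)^2x^{-2}dx$. Integrating \eqref{mom2} with $r=3$ expresses the last expectation in terms of $B$ and $G$, with the following result.

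\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:lim}, let $B$, $G$ and all $G_i^*$ have finite second moments. As $\lambda\uparrow\lambda_c$,
\[
\sup_{x\ge0}\Big|\P\big((1-\rho)X>x\big)-e^{-2x/\sigma^2}\Big|\asymp\E\big[B^2\min(1,(1-\rho)B)\big]+\E\big[G^2\min(1,(1-\rho)G)\big],
\]
with constants that depend on the distributions. By monotone convergence, the error is $O(1-\rho)$ if and only if $\E[B^3]+\E[G^3]<\infty$.
\end{corollary}

\section{Numerical example}\label{sec:ex}

We close by showing that the order $1-\rho$ in Theorem~\ref{thm:red} is optimal. Take single arrivals, no exceptional first service, and $N=2$ alternating types with service times $1/2$ and $3/2$. Then $\lambda=\rho$, $\Var G=1/4$ and $\kappa=-1/8$. So $G^\circ=1$ and $\sigma^2=1$, and the matched queue is $M/D/1$.

Equation \eqref{bal} reads
\[
zf_2=e^{-\rho w/2}\big(f_1-wf_1(0)\big),\qquad zf_1=e^{-3\rho w/2}\big(f_2-wf_2(0)\big).
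\]
Eliminating $f_2$ gives
\[
(z^2-e^{-2\rho w})f_1=-we^{-3\rho w/2}\big(e^{-\rho w/2}f_1(0)+zf_2(0)\big).
\]
The left side vanishes at $z=-y$, where $y\in(0,1)$ solves $y=e^{-\rho(1+y)}$. Hence $f_1(0)=\sqrt y\,f_2(0)$. Also $f_1(0)+f_2(0)=\eps$, since $Y(1)=1$. Comparing the coefficients of $z$ in the two equations, we find
\[
\P(X\le1)=\eps\,\frac{e^{\rho/2}+\sqrt y\,e^{3\rho/2}}{1+\sqrt y},\qquad\text{whereas}\qquad \P(X^\circ\le1)=\eps e^\rho .
\]
Thus
\begin{equation}\label{gap}
\frac{\P(X^\circ\le1)-\P(X\le1)}{1-\rho}=\frac{e^\rho(1-e^{-\rho/2})(1-e^{-\rho y/2})}{1+\sqrt y},
\end{equation}
which has a positive limit as $\rho\uparrow1$. Table~\ref{tab} lists some values.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
$\rho$ & $\P(X\le1)$ & $\P(X^\circ\le1)$ & ratio \eqref{gap}\\\hline
$0.5$ & $0.8122$ & $0.8244$ & $0.024$\\
$0.9$ & $0.2385$ & $0.2460$ & $0.074$\\
$0.99$ & $0.02602$ & $0.02691$ & $0.089$\\
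$\uparrow1$ & $0$ & $0$ & $0.091$
\end{tabular}
\caption{Alternating service times and the matched $M/D/1$ queue.}\label{tab}
\end{table}

No other $M/G/1$ queue achieves a smaller order, even if its service distribution may depend on $\rho$. Suppose that, along a sequence $\rho\uparrow1$, stable $M/G/1$ queues have queue lengths $X'$ with $d_{\Kol}(X,X')=o(\eps)$. Let $S$ be their service time, in units of the mean interarrival time. Comparing the atoms at zero gives $1-\E[S]\sim\eps$. By Theorem~\ref{thm:lim}, $\E[(1-\eps)^{X'}]\to2/3$. The Pollaczek--Khinchine formula then gives $\E[u(S)]\to1/2$, where $u(x)=\eps^{-2}(e^{-\eps x}-1+\eps x)$. The function $u$ is convex, and its second derivative is at least $1/2$ on $[0,2]$ for small $\eps$. Hence
\[
\tfrac14\,\E\big[(S-1)^2\wedge1\big]\le\E[u(S)]-u(1)-\frac{du}{dx}(1)\,(\E[S]-1)\longrightarrow0 .
\]
So $S\to1$ in probability, and $\P(X'\le1)=(1-\E[S])/\E[e^{-S}]\sim e\,\eps$. By \eqref{gap}, this contradicts $d_{\Kol}(X,X')=o(\eps)$.

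\end{document}
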